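# Optimal Stopping for a Distributionally Robust Seller under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleer and van Leeuwaarden showed that a threshold rule solves the maximin problem of a seller who knows only an ambiguity set for each of $n$ mutually independent offers. We study this game when the offers are only $k$-wise independent, for fixed $k\ge2$. For arbitrary ambiguity sets, we determine the exact worst-case fraction of the independent value that the threshold rule retains. It is $1/2$ for $k=2,3$ and $4/5$ for $k=4,5$, and it tends to $1$ as $k$ grows. The rule can lose a fixed amount however many offers arrive.

When all offers share one ambiguity set, we construct randomized rules that avoid this loss: the maximin value has the same limit $b$ as under mutual independence. If $b$ is finite and the set contains a distribution on $[0,b]$ other than the point mass at $b$, the polynomial exponent of convergence is exactly the minimum of the independent exponent and $\lfloor k/2\rfloor$. When the seller knows the mean, a positive variance and a support bound, or the mean and a positive mean absolute deviation, we also find the exact leading constant.

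## 1 Introduction

A seller who must accept or reject each offer on the spot rarely knows the distribution of the offers still to come. Distributionally robust stopping theory addresses this by letting an adversary choose the distributions. It usually keeps another strong assumption, namely that the offers are mutually independent. Data may support the independence of pairs of offers, but can hardly confirm the independence of a long sequence. We ask what the seller can guarantee when this assumption is also relaxed.

We use the model of Kleer and van Leeuwaarden [10]. The seller observes nonnegative offers $X_1,\dots,X_n$ in order and may accept one. The distribution of $X_i$ is only known to lie in a nonempty *ambiguity set* $\mathcal P_i$ of distributions with finite means. The robust thresholds are
$$T(n)=0,\qquad T(i-1)=\inf_{P\in\mathcal P_i}\mathbb E_P[\max\{T(i),X\}]. \tag{1.1}$$
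Let $\tau^*$ accept the first offer with $X_i\ge T(i)$. The main theorem of [10] states that $\tau^*$ is maximin optimal among randomized rules, with value $T(0)$. The introduction of [10] assumes pairwise independence, but the proof uses mutual independence. We will see that the theorem fails under the weaker assumption.

Fix $k\ge2$ and write $m=\lfloor k/2\rfloor$. We let nature choose any joint distribution whose $i$th marginal lies in $\mathcal P_i$ and under which every collection of at most $k$ offers is mutually independent. With the infimum taken over these distributions, put
$$r_k(\tau)=\inf\mathbb E[X_\tau],\qquad r_k^*(n)=\sup_\tau r_k(\tau).$$
Nature may use independent near-minimizers of (1.1), so $r_k^*(n)\le T(0)$.

Our first two results concern a common ambiguity set $\mathcal P_i=\mathcal P$, from which nature may still pick a different marginal for each offer. Write $t_n$ for the value $T(0)$ with $n$ offers. This sequence is nondecreasing, and we denote its limit by $b\in[0,\infty]$. We measure the polynomial decay of a sequence $x_n\ge0$ by
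$$e(x_n)=\liminf_{n\to\infty}\frac{-\log x_n}{\log n},\qquad\text{where }-\log0=\infty .$$

**Theorem 1.1 (Robust value under limited independence).** *Let $\mathcal P$ be any common ambiguity set and fix $k\ge2$.*

*(i) We have $r_k^*(n)\to b$.*

*(ii) If $0<b<\infty$, then*
$$e\big(b-r_k^*(n)\big)\ \ge\ \min\{e(b-t_n),\,m\}.$$
*Equality holds if $\mathcal P$ contains a distribution on $[0,b]$ other than the point mass at $b$.*

More can be said when the ambiguity set has a dual certificate. For $b>0$ and $p\in(0,1)$, a *$(b,p)$-certificate* consists of a finite constant $A$ and a measurable function $a:[0,\infty)\to[0,A]$ that is continuous at $b$, has $a(b)=1$, and satisfies
$$\mathbb E_P[a(X)(X-b)]\ge0,\qquad \mathbb E_P[a(X)]\ge p-A\,\mathbb E_P[(X-b)_+]\qquad\text{for all }P\in\mathcal P. \tag{1.2}$$
Define
$$C_k(p)=\frac{m!\,(1-p)^{k-m}}{p^m}.$$

**Theorem 1.2 (Leading constant).** *Fix $k\ge2$. Suppose that the common ambiguity set $\mathcal P$ has a $(b,p)$-certificate and contains a distribution on $[0,b]$. Then $b=\lim t_n$ and*
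$$r_k^*(n)\ \ge\ b-b\,C_k(p)\,n^{-m}+o(n^{-m}).$$
*Equality holds if $\mathcal P$ contains the distribution with mass $p$ at $b$ and mass $1-p$ at $0$.*

The difficulty in both theorems is the following. When an ambiguity set allows typical offers to fall below $b$, it often forces rare high offers in return, and the recursion (1.1) counts on collecting these. Under limited independence, nature can make them arrive after the seller has already sold.

We respond with a hierarchy of hedges. With small probability, the seller skips ahead to a block of offers and looks only for values above $b$. The gain from this hedge pays for the harm that nature can do by hiding high offers in that block. Each hedge needs a fallback, which is protected by further hedges of smaller probability. Boundedly many blocks suffice.

Our third result determines how much $\tau^*$ itself can lose. It holds for every horizon and for different ambiguity sets. Let $\mathcal M_j(\lambda)$ be the class of nonnegative integer random variables with the same first $j$ moments as a Poisson variable of mean $\lambda$. Put
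$$\delta_k=\sup\big\{\mathbb P(N=0)-\mathbb P(N'=0):\ \lambda>0,\ N\in\mathcal M_k(\lambda),\ N'\in\mathcal M_{k-1}(\lambda)\big\}.$$

**Theorem 1.3 (Exact guarantee of the robust thresholds).** *For all $k\ge2$, all $n$ and all ambiguity sets $\mathcal P_1,\dots,\mathcal P_n$,*
$$r_k(\tau^*)\ge(1-\delta_k)\,T(0).$$
*For each $k$ the factor is best possible, even if $T(0)$ is replaced by $r_k^*(n)$. Moreover, $\delta_2=\delta_3=1/2$, $\delta_4=\delta_5=1/5$ and $\delta_k=2^{-\Omega(k)}$.*

Mutually independent offers are $k$-wise independent for every $k$. Letting $k\to\infty$ therefore recovers the main theorem of [10].

### 1.1 Solving the game for moment information

Let $\mathcal P(\mu,\sigma^2,L)$ be the set of distributions on $[0,L]$ with mean $\mu$ and variance $\sigma^2$, and let $\mathcal P_2(\mu,\sigma^2,L)$ consist of its two-point members. Let $\mathcal P(\mu,d)$ be the set of nonnegative distributions with mean $\mu$ and mean absolute deviation $d$, and let $\mathcal P(\mu,d,L)$ consist of its members supported on $[0,L]$. These are the sets for which [10] gives nontrivial closed-form thresholds. We assume that they are nonempty and that $\sigma^2,d>0$.

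**Theorem 1.4 (Moment ambiguity sets).** *Fix $k\ge2$.*

*(i) Put $b=\mu+\sigma^2/\mu$ for $\mathcal P(\mu,\sigma^2,L)$ and $\mathcal P_2(\mu,\sigma^2,L)$, and put $b=2\mu^2/(2\mu-d)$ for $\mathcal P(\mu,d)$ and $\mathcal P(\mu,d,L)$. For each of these common ambiguity sets,*
$$r_k^*(n)=b-b\,C_k(\mu/b)\,n^{-m}+o(n^{-m}).$$

*(ii) Let $M\ge2$, and let $\mathcal P$ consist of all distributions on $[0,L]$ that share their first $M$ moments with a given distribution on $[0,L]$ of infinite support. Then $b-r_k^*(n)=\Theta(n^{-m})$. Here $b$ is the largest node of the Gauss quadrature ($M$ odd), or of the Gauss–Radau quadrature with a node at $0$ ($M$ even), for these moments.*

For example, pairwise independent offers from $\mathcal P(\mu,\sigma^2,L)$ have value
$$r_2^*(n)=\Big(\mu+\frac{\sigma^2}{\mu}\Big)\Big(1-\frac{\sigma^2}{\mu^2n}\Big)+o(1/n).$$
The displayed terms do not depend on $L$. In contrast, the thresholds of Boshuizen and Hill [4] for this set are
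$$T(i)=b-(b-\mu)(1-\mu/L)^{n-1-i},\qquad 0\le i<n, \tag{1.3}$$
so under mutual independence $L$ determines the rate of convergence. Under limited independence, these thresholds do not even reach the correct limit.

**Proposition 1.5.** *Fix $k\ge2$ and let the common ambiguity set be $\mathcal P(\mu,\sigma^2,L)$ with $0<\sigma^2<\mu(L-\mu)$. There is a constant $c>0$ such that $r_k(\tau^*)\le b-c$ for all $n>k$.*

### 1.2 Related work and further discussion

Boshuizen and Hill [4] solved the mutually independent problem with mean, variance and support information. Kleer and van Leeuwaarden [10] extended the threshold solution to arbitrary ambiguity sets. The robust dynamic programs of Iyengar [9] and Riedel [13] allow dependence, but require a rectangular set of joint distributions. The $k$-wise independent distributions do not form such a set in general. Kleer and Noordenbos [11] allow arbitrary correlations when the distribution of the maximum offer is known.

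Prophet inequalities for pairwise independent values with known marginals were studied by Caragiannis et al. [5], Gupta et al. [8], and Abdallah and Wajc [1]. From this literature we take the use of a second-moment bound on the probability of no sale, and the device of conditioning on the current offer. Abdallah and Wajc also show that several rules designed for independent values are suboptimal under pairwise independence but remain constant-competitive. We therefore claim no novelty for a constant-factor guarantee at $k=2$. The point of Theorem 1.3 is the exact factor for every $k$. Its benchmark, performance under mutual independence, is the one Gravin and Wang [7] use for auctions.

The largest probability that $k$-wise independent bits all vanish was studied by Benjamini, Gurel-Gurevich and Peled [2], Peled, Yadin and Yehudayoff [12], and Berend et al. [3]. The order $n^{-m}$ comes from [2, 12]. In our terms, this is the case in which the ambiguity set is a single two-point distribution. Theorem 1.2 gives conditions under which the seller matches this case, including the constant, without knowing the marginals.

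Our results on $r_k^*(n)$ are asymptotic. We do not determine its exact value for finite $n$, nor the leading constant in Theorem 1.4(ii) for $M\ge3$.

### 1.3 Technical preliminaries

A stopping rule may use private randomness that is independent of the offers. We allow it to end without a sale and earn $0$. This does not change the value, since accepting the last offer is at least as good.

For a common ambiguity set, put $H(t)=\inf_{P\in\mathcal P}\mathbb E_P[(X-t)_+]$. Every rule earns at most $t+\sum_i(X_i-t)_+$. Applying this to independent offers gives
$$t_n\le t+nH(t)\qquad(t\ge0). \tag{1.4}$$

Part (a) of the next lemma is standard. Parts (b) and (c) are a version of the results of [2, 12] with the sharp constant for fixed $k$. The proof is in Appendix A.

**Lemma 1.6.** *Let $S$ be a sum of $N$ indicators that are $k$-wise independent, and let $\Lambda=\mathbb E[S]$.*

*(a) We have $\mathbb P(S=0)\le(1+\Lambda)^{-1}$ and $\mathbb P(S=0)\le c_m(1+\Lambda)^{-m}$, where $c_m$ depends only on $m$.*

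*(b) Fix $0\le\rho<p<1$. If all indicators have mean $p$, then as $N\to\infty$, uniformly over their joint distribution,*
$$\mathbb P(S\le\rho N)\le\frac{(1+o(1))\,C_k(p)}{(1-\rho)(1-\rho/p)^{2m}}\,N^{-m}.$$

*(c) For fixed $p\in(0,1)$, there are $k$-wise independent indicators of mean $p$ with $\mathbb P(S=0)\ge(1-o(1))\,C_k(p)N^{-m}$.*

### 1.4 Outline

Section 2 constructs the hedged rules and proves Theorem 1.1. Section 3 adds an opening phase to these rules and proves Theorem 1.2. Section 4 proves Theorem 1.3. Section 5 treats the moment ambiguity sets.

## 2 Hedged stopping rules

### 2.1 Stopping at a random index

The first lemma shows how randomization limits nature's ability to hide high offers.

**Lemma 2.1.** *Let $B$ be a block of consecutive offers, let $t\ge0$, and put $\Lambda=\sum_{i\in B}\mathbb P(X_i>t)$. Let $w$ be convex, nonnegative and nonincreasing on $[1,\infty)$. Suppose the seller draws $J$ with $\mathbb P(J=j)=w(j)$ for $1\le j\le|B|$, and accepts the $J$th offer in $B$ that exceeds $t$, if there is one. If the offers are pairwise independent, then*
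$$\mathbb E[(X_\tau-t)\mathbf 1_{\{\text{sale}\}}]\ \ge\ w(1+\Lambda)\sum_{i\in B}\mathbb E[(X_i-t)_+].$$

*Proof.* Let $N_i$ count the offers in $B$ before $i$ that exceed $t$. The left side equals $\sum_{i\in B}\mathbb E[(X_i-t)_+\,w(1+N_i)]$. Pairwise independence gives $\mathbb E[N_i\mid X_i]=\mathbb E[N_i]\le\Lambda$. Now apply Jensen's inequality conditionally on $X_i$. ∎

### 2.2 Ladders and probes

Here $b>0$ is any finite number, and $\operatorname{loss}(\tau)=b-\mathbb E[X_\tau]$. Fix $\alpha,\gamma\in(0,1)$ and set
$$R=\lceil(m+1)/\alpha\rceil,\quad K=R^2+R,\quad \theta=n^\alpha,\quad \eta=\theta^{-1/R},\quad h=1+\ln n .$$
Define levels $\varepsilon_\ell=b\,\theta^{\ell-R-1}$ for $1\le\ell\le R+1$. Thus $\varepsilon_1\le b\,n^{-m-1}$ and $\varepsilon_{R+1}=b$.

Let $B_0$ consist of the first $\lfloor(1-\gamma)n\rfloor$ offers. It is followed by consecutive blocks $B_1,\dots,B_{K+R}$, each of size $s=\lfloor\gamma n/(K+R)\rfloor$. Throughout, $n$ is large. Constants may depend on $\mathcal P,k,b,\alpha,\gamma$ and the other fixed parameters, but all estimates are uniform over nature's choice.

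For $0\le j\le K$ we define two rules.

- **Ladder $j$** rejects everything before $B_{j+1}$. For $\ell=1,\dots,R$ in turn, it accepts the first offer in $B_{j+\ell}$ that exceeds $b-\varepsilon_\ell$, if there is one.
- **Probe $j$** rejects everything before $B_j$. It applies the rule of Lemma 2.1 to $B_j$, with $t=b$ and $w(x)=1/(hx)$. If this makes no sale, it runs ladder $j$.

The probe is well defined because $\sum_{x=1}^n1/(hx)\le1$. Any remaining probability goes to $J=\infty$.

Fix nature's joint distribution, and write
$$u_i=\mathbb E[(X_i-b)_+],\qquad U_j=\sum_{i\in B_j}u_i,\qquad G_j=\frac{U_j}{h\big(1+\sum_{i\in B_j}\mathbb P(X_i>b)\big)} .$$
Let $D_j\in[0,b]$ be the positive part of $b$ minus the payoff of ladder $j$. It is a function of the offers alone. Lemma 2.1 and $D_j\ge0$ give
$$\operatorname{loss}(\text{probe }j)\le\mathbb E[D_j]-G_j. \tag{2.1}$$

Let $F_{j,\ell}$ be the event that no offer in $B_{j+\ell}$ exceeds $b-\varepsilon_\ell$. Let $\Lambda_{j,\ell}$ be the expected number of offers in that block that do. Call the step $(j,\ell)$ *rich* if $U_{j+\ell}\ge\theta^3\varepsilon_\ell$, and *poor* otherwise. This classification is deterministic and is used only in the analysis.

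If ladder $j$ sells at step $1$, then $D_j\le\varepsilon_1$. If it sells at step $\ell+1$, then $F_{j,\ell}$ occurs and $D_j\le\varepsilon_{\ell+1}$. If it does not sell, then $F_{j,R}$ occurs and $D_j=\varepsilon_{R+1}$. Hence
$$D_j\le\varepsilon_1+\sum_{\ell=1}^R\varepsilon_{\ell+1}\mathbf 1_{F_{j,\ell}}.$$
Separate the rich steps by putting
$$Z_j=\sum_{\ell:\,(j,\ell)\text{ rich}}\varepsilon_{\ell+1}\mathbf 1_{F_{j,\ell}},\qquad \Delta=\max_{0\le j\le K}\mathbb E[(D_j-Z_j)_+].$$
Lemma 1.6(a) then yields
$$\Delta\le\varepsilon_1+c_mR\max_{(j,\ell)\text{ poor}}\frac{\varepsilon_{\ell+1}}{(1+\Lambda_{j,\ell})^m}, \tag{2.2}$$
where an empty maximum is $0$. The next lemma says that the probes pay for the rich steps.

**Lemma 2.2 (Hedging).** *For all sufficiently large $n$,*
$$\mathbb E[Z_0]+\sum_{j=1}^K\eta^j\operatorname{loss}(\text{probe }j)\ \le\ K\eta\Delta+Rb\,n^{-m-1}.$$

*Proof.* Note that $\Lambda_{j,\ell}\ge\sum_{i\in B_{j+\ell}}\mathbb P(X_i>b)$. For a rich step, Lemma 1.6(a) therefore gives
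$$\varepsilon_{\ell+1}\mathbb P(F_{j,\ell})\le\frac{\theta\varepsilon_\ell}{1+\Lambda_{j,\ell}}\le\frac{\theta^{-2}U_{j+\ell}}{1+\Lambda_{j,\ell}}\le h\theta^{-2}G_{j+\ell}.$$
We have $\eta^j\le\theta\eta^{j+\ell}$ for $\ell\le R$, and each block occurs in at most $R$ steps. As soon as $Rh\le\theta$, it follows that
$$\sum_{j=0}^{K-R}\eta^j\,\mathbb E[Z_j]\le\frac{Rh}{\theta}\sum_{j=1}^K\eta^jG_j\le\sum_{j=1}^K\eta^jG_j. \tag{2.3}$$

For $1\le j\le K-R$, inequality (2.1) bounds the loss of probe $j$ by $\Delta+\mathbb E[Z_j]-G_j$. For the last $R$ probes it gives the bound $b-G_j$, and their weights satisfy $\eta^j\le\eta^{R^2}=\theta^{-R}\le n^{-m-1}$. Add these bounds with weights $\eta^j$ and use (2.3). ∎

### 2.3 Proof of Theorem 1.1

*Part (i).* We have $r_k^*(n)\le t_n\le b$, so we may assume $b>0$. Fix $0\le t<b$. By (1.4), $H(t)>0$. Apply Lemma 2.1 to all $n$ offers, with $\mathbb P(J=j)=w(j)=1/(j(j+1))$ for every $j\ge1$. If $S$ counts the offers above $t$, the expected payoff is at least
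$$t\,\mathbb P(S\ge J)+\frac{nH(t)}{(2+\Lambda)^2}.$$
If $\Lambda\le n^{1/3}$, the second term exceeds $t$ for large $n$. Otherwise, Chebyshev's inequality gives
$$\mathbb P(S<J)\le\mathbb P(S<\Lambda/2)+\mathbb P(J>\Lambda/2)\le6/\Lambda\le6n^{-1/3}.$$
Thus $\liminf r_k^*(n)\ge t$. Let $t\uparrow b$.

*Part (ii), the seller's guarantee.* There is nothing to prove if $e(b-t_n)=0$. Otherwise take $0<\beta<\min\{e(b-t_n),m\}$, so that $b-t_n\le Cn^{-\beta}$ for some $C$. For $0<\varepsilon\le b$, apply (1.4) with $t=b-\varepsilon$ and horizon $\lceil(2C/\varepsilon)^{1/\beta}\rceil$. This gives
$$H(b-\varepsilon)\ge c\,\varepsilon^{1+1/\beta}$$
for a constant $c>0$. On the other hand, $H(b-\varepsilon)\le u_i+\varepsilon\,\mathbb P(X_i>b-\varepsilon)$ for each $i$. Summing over the block of a poor step gives
$$c\,s\,\varepsilon_\ell^{1/\beta}\le\theta^3+\Lambda_{j,\ell}\le\theta^3(1+\Lambda_{j,\ell}).$$
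Hence $\varepsilon_{\ell+1}=O\big(\theta^{1+3\beta}n^{-\beta}(1+\Lambda_{j,\ell})^\beta\big)$. Since $\beta<m$, inequality (2.2) gives $\Delta=O(n^{-\beta+\alpha(1+3m)})$.

The seller chooses among ladder $0$ and probes $1,\dots,K$ with probabilities proportional to $1,\eta,\dots,\eta^K$. The loss of ladder $0$ is at most $\Delta+\mathbb E[Z_0]$, and the weights sum to at least $1$. By Lemma 2.2, the loss of this mixture is at most
$$(1+K\eta)\Delta+Rb\,n^{-m-1}=O(n^{-\beta+\alpha(1+3m)}).$$
Letting $\alpha\downarrow0$ and $\beta\uparrow\min\{e(b-t_n),m\}$ proves the inequality.

*Part (ii), nature's response.* Since $r_k^*(n)\le t_n$, the exponent is at most $e(b-t_n)$. Now let $P\in\mathcal P$ be supported on $[0,b]$ and differ from the point mass at $b$. Choose $t<b$ with $P(X\le t)>0$. We also have $P(X>t)>0$, because $H(t)>0$.

Take the indicators of Lemma 1.6(c) with mean $P(X>t)$. Given the indicators, draw the offers independently from $P$, conditioned on $X>t$ when the indicator is $1$ and on $X\le t$ when it is $0$. These offers are $k$-wise independent with marginal $P$. None exceeds $b$, and with probability $\Omega(n^{-m})$ none exceeds $t$. Therefore
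$$b-r_k^*(n)=\Omega(n^{-m}), \tag{2.4}$$
which completes the proof. ∎

## 3 Ambiguity sets with a certificate

We now prove Theorem 1.2. To obtain the sharp constant, the seller must use almost the whole horizon and accept essentially all offers close to $b$. She must also select among these offers without a downward bias. We use the construction of Section 2.2 with $\alpha=1/8$ and $0<\gamma<p/8$.

### 3.1 Mass near $b$

Let $P\in\mathcal P$, $u=\mathbb E_P[(X-b)_+]$ and $\varepsilon>0$. The first condition in (1.2) gives
$$\mathbb E_P[a(X)(b-X)_+]\le\mathbb E_P[a(X)(X-b)_+]\le Au .$$
Markov's inequality and the second condition then give
$$\mathbb E_P\big[a(X)\mathbf 1_{\{|X-b|<\varepsilon\}}\big]\ge p-Au(1+2/\varepsilon). \tag{3.1}$$
In particular, every poor step has $\Lambda_{j,\ell}\ge sp/A-(b+2)\theta^3$. This is $\Omega(n)$, since $\theta^3=n^{3/8}$. By (2.2),
$$\Delta=O(n^{-m}). \tag{3.2}$$

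### 3.2 The opening rule

Put $\varepsilon=n^{-m+1/4}$, and define
$$\tilde a(x)=a(x)\mathbf 1_{\{x>b-\varepsilon\}},\qquad S_i=\sum_{j\le i}\tilde a(X_j).$$
The seller draws $V>0$ with density
$$w(v)=\frac2{\gamma n}\Big(1-\frac v{\gamma n}\Big)_+ .$$
The *opening rule* $\tau^\circ$ accepts the first $i\in B_0$ with $S_i\ge V$. If there is none, it runs ladder $0$. Let $F$ be the event that it makes no sale in $B_0$. As in the inspection paradox of renewal theory, this rule selects an offer with probability roughly proportional to its weight.

**Lemma 3.1.** *We have*
$$\operatorname{loss}(\tau^\circ)\le\mathbb E[Z_0]+\min\{\Delta,\ b\,\mathbb P(F)\}+O(n^{-m-1/4}).$$

*Proof.* Given the offers, index $i\in B_0$ is selected with probability $\int_{S_{i-1}}^{S_i}w$. This lies between $\tilde a(X_i)w(S_{i-1}+A)$ and $\tilde a(X_i)w(S_{i-1})$. Write
$$Y_i^+=\tilde a(X_i)(X_i-b)_+,\qquad Y_i^-=\tilde a(X_i)(b-X_i)_+,\qquad w_i=w(\mathbb E[S_{i-1}]+A).$$
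Replacing $a$ by $\tilde a$ removes only offers below $b$, so (1.2) gives $\mathbb E[Y_i^+]\ge\mathbb E[Y_i^-]$.

The density $w$ is convex on $[0,\infty)$, and $\mathbb E[S_{i-1}\mid X_i]=\mathbb E[S_{i-1}]$. By Jensen's inequality,
$$\mathbb E[Y_i^+w(S_{i-1}+A)]\ge w_i\,\mathbb E[Y_i^+].$$
Next, $0\le Y_i^-\le A\varepsilon$, the Lipschitz constant of $w$ is $2/(\gamma n)^2$, and $\operatorname{Var}(S_{i-1})\le A^2n$. Hence
$$\mathbb E[Y_i^-w(S_{i-1})]\le w_i\,\mathbb E[Y_i^-]+\frac{2A^2\varepsilon(1+\sqrt n)}{(\gamma n)^2}.$$
Subtracting and summing over $i\in B_0$ gives
$$\mathbb E[(b-X_{\tau^\circ})\mathbf 1_{F^c}]\le O(\varepsilon n^{-1/2})=O(n^{-m-1/4}).$$
The loss on $F$ is at most $\mathbb E[D_0\mathbf 1_F]\le\mathbb E[Z_0]+\mathbb E[(D_0-Z_0)_+\mathbf 1_F]$. The last term is bounded both by $\Delta$ and by $b\,\mathbb P(F)$. ∎

### 3.3 Proof of Theorem 1.2

Give weight $1-\eta$ to $\tau^\circ$, weight $\eta$ to probe $0$, and weight $\eta^j$ to probe $j$ for $1\le j\le K$. The seller chooses a rule with probability proportional to its weight. The weights sum to at least $1$, so any nonnegative upper bound on the weighted sum of losses also bounds her loss.

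By (2.1), probe $0$ has loss at most $\Delta+\mathbb E[Z_0]-G_0$. Combine this with Lemmas 2.2 and 3.1, and note that $\eta\Delta=o(n^{-m})$ by (3.2). The weighted sum of losses is then at most
$$\min\{\Delta,\ b\,\mathbb P(F)\}-\eta G_0+o(n^{-m}). \tag{3.3}$$

*Case 1: $U_0>n^{1-m+1/8}$.* Then $G_0\ge n^{-m+1/8}/(2h)$. Since $R\ge16$, we have $\eta\ge n^{-1/128}$. So $\eta G_0\ge\Delta$ for large $n$, and (3.3) is at most $o(n^{-m})$.

*Case 2: $U_0\le n^{1-m+1/8}$.* All but at most $n^{15/16}$ indices $i\in B_0$ satisfy $u_i\le n^{-m+3/16}=\varepsilon n^{-1/16}$. Choose $N=\lfloor(1-2\gamma)n\rfloor$ such indices. By (3.1) and the continuity of $a$ at $b$, each of them satisfies
$$\mathbb P(|X_i-b|<\varepsilon)\ge p-\gamma$$
for large $n$. Thinning these events with independent coins gives $k$-wise independent indicators $I_i\le\mathbf 1_{\{|X_i-b|<\varepsilon\}}$ of mean exactly $p-\gamma$.

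Continuity also gives $\tilde a(X_i)\ge I_i/2$ for large $n$. Since $V\le\gamma n$, the event $F$ implies $\sum I_i\le2\gamma n\le3\gamma N$. Apply Lemma 1.6(b) with mean $p-\gamma$ and $\rho=3\gamma$. It gives
$$\mathbb P(F)\le(\kappa(\gamma)+o(1))\,n^{-m},$$
where $\kappa(\gamma)\to C_k(p)$ as $\gamma\downarrow0$.

In both cases the seller loses at most $(b\kappa(\gamma)+o(1))n^{-m}$. Letting $\gamma\downarrow0$ proves
$$\limsup_{n\to\infty}n^m\big(b-r_k^*(n)\big)\le b\,C_k(p).$$
Since $\mathcal P$ contains a distribution on $[0,b]$, we have $r_k^*(n)\le t_n\le b$. Thus $t_n\to b$.

Finally, suppose that $\mathcal P$ contains the stated two-point distribution. Nature may take $b$ times the indicators of Lemma 1.6(c). Every rule then loses at least $(1-o(1))\,b\,C_k(p)n^{-m}$. ∎

## 4 Performance of the robust thresholds

This section proves Theorem 1.3.

### 4.1 The guarantee

Put $Y_i=(X_i-T(i))_+$ and $y_i=T(i-1)-T(i)$. By (1.1), $0\le y_i\le\mathbb E[Y_i]$ and $\sum_iy_i=T(0)$. Since $Y_i=0$ for $i<\tau^*$, telescoping gives
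$$X_{\tau^*}=T(0)+\sum_{i=1}^n\mathbf 1_{\{\tau^*\ge i\}}(Y_i-y_i).$$
When $y_i>0$, let $\mathbb Q_i$ have density $Y_i/\mathbb E[Y_i]$ with respect to nature's distribution $\mathbb P$. Then
$$\mathbb E[X_{\tau^*}]\ge T(0)-\sum_{i:\,y_i>0}y_i\big[\mathbb P(\tau^*\ge i)-\mathbb Q_i(\tau^*\ge i)\big].$$
It suffices to bound each bracket by $\delta_k$. Under $\mathbb Q_i$, the offers before $i$ keep their marginals and are $(k-1)$-wise independent.

If some $j<i$ has $X_j\ge T(j)$ almost surely, the bracket is zero. Otherwise define $\lambda_j$ by $e^{-\lambda_j}=\mathbb P(X_j<T(j))$. Put $N_j=0$ when $X_j<T(j)$. When $X_j\ge T(j)$, draw $N_j$ with fresh randomness from the Poisson$(\lambda_j)$ distribution conditioned to be positive.

Each $N_j$ is then Poisson$(\lambda_j)$ under both measures. The sum $\sum_{j<i}N_j$ vanishes exactly when $\tau^*\ge i$. With $\lambda=\sum_{j<i}\lambda_j$, this sum belongs to $\mathcal M_k(\lambda)$ under $\mathbb P$ and to $\mathcal M_{k-1}(\lambda)$ under $\mathbb Q_i$. So the bracket is at most $\delta_k$ (and is zero if $\lambda=0$).

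### 4.2 Sharpness

We use the following *repair step*. If a measure has masses bounded away from zero at $0,\dots,j$, then any sufficiently small change in its moments of orders $0,\dots,j$ can be made by a small change in these masses. This follows from the invertibility of the Vandermonde matrix.

Take $N\in\mathcal M_k(\lambda)$ and $N'\in\mathcal M_{k-1}(\lambda)$ that nearly attain $\delta_k$. Mix a small Poisson$(\lambda)$ component into both. For large $n$, delete their mass above $n$. Then repair their moments, up to orders $k$ and $k-1$ respectively, to those of the Binomial$(n,\lambda/n)$ distribution. The required corrections tend to zero, and the resulting laws have full support on $\{0,\dots,n\}$.

Draw a count from each law and place that many ones in uniformly random positions. This gives distributions $P$ and $Q$ of full support on $\{0,1\}^n$, with coordinate means $\lambda/n$. By the matching of factorial moments, $P$ is $k$-wise independent and $Q$ is $(k-1)$-wise independent. The difference $P(\mathbf 0)-Q(\mathbf 0)$ can be made arbitrarily close to $\delta_k$.

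Choose $\zeta\in(0,1)$ with $\zeta Q\le P$, and give $n+1$ offers the joint distribution
$$\mathbb P(x,1/\zeta)=\zeta Q(x),\qquad \mathbb P(x,0)=P(x)-\zeta Q(x),\qquad x\in\{0,1\}^n .$$
It is $k$-wise independent, because $P$ is and because $P$ and $Q$ agree on any $k-1$ coordinates. Let each ambiguity set consist of the corresponding marginal.

The last offer has mean $1$, so $T(0)=\dots=T(n)=1$. Waiting for it earns $1$, and hence $r_k^*(n+1)=1$. The rule $\tau^*$ accepts the first $1$ it sees, and earns $1-P(\mathbf 0)+Q(\mathbf 0)$. This proves sharpness.

Even et al. [6] showed that the probability of any outcome of $j$-wise independent bits is within $2^{-\Omega(j)}$ of its value under mutual independence, uniformly in the number of bits and their means. Applying this to $P$ and $Q$ gives $\delta_k=2^{-\Omega(k)}$.

### 4.3 Small values of $k$

For $k=2$, the second-moment method and Markov's inequality give $\mathbb P(N=0)\le1/(1+\lambda)$ and $\mathbb P(N'=0)\ge(1-\lambda)_+$. The difference is at most $1/2$. Equality holds at $\lambda=1$, with $N$ uniform on $\{0,2\}$ and $N'=1$.

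For $k=4$, let
$$g(x)=1+(\lambda-x)+\tfrac12\big(\lambda^2-2\lambda x+x(x-1)\big).$$
Its three terms are orthogonal under the Poisson law, and $\mathbb E[g(N)^2]=g(0)=1+\lambda+\lambda^2/2$. Also, $\mathbf 1_{\{x=0\}}\ge(1-x)(1-x/(\lambda+2))^2$ on the nonnegative integers. Therefore
$$\mathbb P(N=0)\le\frac1{1+\lambda+\lambda^2/2},\qquad \mathbb P(N'=0)\ge\frac{(2-\lambda)_+}{2+\lambda}.$$
For $\lambda\le2$, the difference of these bounds is $\lambda^3/((2+2\lambda+\lambda^2)(2+\lambda))$, which is increasing. For $\lambda\ge2$ the difference is decreasing. Its maximum is thus $1/5$, at $\lambda=2$. This is attained by $N$ with masses $(1/5,2/3,2/15)$ on $(0,2,5)$ and $N'$ with masses $(2/3,1/3)$ on $(1,4)$.

For each of these four extremal variables, the first unmatched moment, of order $j$ say, is smaller than the Poisson moment. Mix in a small Poisson component and let $c>0$ be the remaining deficit. Add mass $c/x^j$ at a large integer $x$, and repair the $O(1/x)$ changes in the lower moments. This matches one more moment while changing the mass at $0$ arbitrarily little. Since $\delta_k$ is nonincreasing, $\delta_3=\delta_2$ and $\delta_5=\delta_4$. ∎

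## 5 Moment ambiguity sets

### 5.1 Proof of Theorem 1.4

In part (i), each set contains the distribution with mass $p=\mu/b$ at $b$ and the remaining mass at $0$. By Theorem 1.2, it suffices to give a $(b,p)$-certificate.

For the two variance sets, take $a(x)=\min\{x,L\}/b$ and $A=L/b$. Then $\mathbb E[a(X)]=p$ and $\mathbb E[a(X)(X-b)]=(\mu^2+\sigma^2-b\mu)/b=0$.

For the two mean absolute deviation sets, take $a(x)=\mathbf 1_{\{x>\mu\}}$. This is continuous at $b$, since $b>\mu$. Every member of these sets satisfies
$$\mathbb E[(X-\mu)_+]=\mathbb E[(\mu-X)_+]=d/2=p(b-\mu)=(1-p)\mu .$$
From $(\mu-X)_+\le\mu\mathbf 1_{\{X\le\mu\}}$ we get $\mathbb E[a(X)]\le p$. Hence
$$0\le(b-\mu)\big(p-\mathbb E[a(X)]\big)=\mathbb E[a(X)(X-b)]\le\mathbb E[(X-b)_+].$$
This gives both conditions of (1.2), with $A=\max\{1,1/(b-\mu)\}$.

For part (ii), classical quadrature theory [14] provides a finitely supported $P^*\in\mathcal P$. If $M=2j-1$, it has $j$ atoms, all in $(0,L)$. If $M=2j$, it has $j$ atoms in $(0,L)$ and one at $0$. Denote the positive atoms by $x_1<\dots<x_j=b$, and let $p$ be the mass at $b$. There are at least two atoms, so $p\in(0,1)$. On $[0,L]$ put
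$$a(x)=\Big(\frac xb\Big)^{M-2j+1}\ \prod_{i<j}\Big(\frac{x-x_i}{b-x_i}\Big)^2,$$
and let $a(x)=a(L)$ for $x>L$.

On $[0,L]$ this is a nonnegative polynomial of degree $M-1$. Thus $\mathbb E_P[a(X)]$ and $\mathbb E_P[a(X)(X-b)]$ are the same for all $P\in\mathcal P$. Under $P^*$ they equal $p$ and $0$. Theorem 1.2 now gives $b-r_k^*(n)=O(n^{-m})$, and (2.4), applied to $P^*$, gives the matching lower bound. ∎

### 5.2 Proof of Proposition 1.5

For $\mu-\sigma^2/(L-\mu)\le\xi\le b$, the ambiguity set contains a distribution on $\{0,\xi,L\}$ whose mass at $L$ is $\mu(b-\xi)/(L(L-\xi))$; see [10, Section 4.1]. For $i<n$, give $X_i$ this distribution with $\xi$ just below $T(i)$, and let $\pi_i=\mathbb P(X_i=L)$. Give $X_n$ any distribution in the set. Before time $n$, the rule $\tau^*$ accepts only the value $L$.

Multiply the product of these marginals by the density
$$1-\frac{x_n-\mu}{L}\prod_{i=n-k}^{n-1}\big(\pi_i-\mathbf 1_{\{x_i=L\}}\big).$$
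The subtracted term is a product of $k+1$ factors, each of mean zero and absolute value at most $1$. So the result is a $k$-wise independent distribution with the same marginals.

The only part of the payoff that depends on $X_n$ is $X_n\prod_{i<n}\mathbf 1_{\{X_i\ne L\}}$. The density therefore lowers the expected payoff by exactly
$$\frac{\sigma^2}{L}\prod_{i<n}(1-\pi_i)\prod_{i=n-k}^{n-1}\pi_i . \tag{5.1}$$

Now let each $\xi$ increase to $T(i)$. By (1.3), the limiting probabilities satisfy
$$\pi_i\big(L-T(i)\big)=\frac\mu L\big(b-T(i)\big)=T(i-1)-T(i).$$
Hence the expected payoff under the product distribution tends to $T(0)\le b$. The limiting probabilities also satisfy $\pi_i\le\mu/L<1$ and $\sum_i\pi_i\le(b-\mu)/(L-b)$. The last $k$ of them are positive and do not depend on $n$. So the limit of (5.1) is bounded below by a positive constant independent of $n$. ∎

## A Proof of Lemma 1.6

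*Part (a).* Pairwise independence gives $\mathbb E[S^2]\le\Lambda+\Lambda^2$. The Cauchy–Schwarz inequality then gives $\mathbb P(S>0)\ge\Lambda/(1+\Lambda)$.

The $2m$th central moment of $S$ is the same as under mutual independence. In its expansion only terms with at most $m$ distinct indices survive, so it is $O(\Lambda^m)$ for $\Lambda\ge1$. Markov's inequality gives the second bound in that range. For $\Lambda<1$ the bound is trivial.

*Part (b).* Put $q=1-p$ and $W=(S-Np)/\sqrt{Npq}$. The first $k$ moments of $W$ are those of a standardized binomial variable, so they converge to the standard normal moments. Let $\mathrm{He}_m$ be the monic Hermite polynomial of degree $m$, whose square has normal expectation $m!$.

For even $k$, we have $\mathbb E[\mathrm{He}_m(W)^2]\to m!$. For odd $k$, we have $\mathbb E[(1-S/N)\,\mathrm{He}_m(W)^2]\to q\,m!$. Both integrands are nonnegative. On the event $S\le\rho N$,
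$$1-S/N\ge1-\rho,\qquad \mathrm{He}_m(W)^2\ge(1-o(1))\Big(\frac{(p-\rho)^2N}{pq}\Big)^m .$$
Markov's inequality proves the claim.

*Part (c).* First let $k=2m$. It suffices to construct a law for $S$ on $\{0,\dots,N\}$ with the first $k$ binomial moments and the required mass at $0$. Placing the $S$ ones uniformly then gives $k$-wise independent indicators [12, Lemma 2.1].

Fix $\zeta\in(0,1)$ and put mass $(1-\zeta)\,m!\,(q/(pN))^m$ at $S=0$, that is, at $W=-\sqrt{Np/q}$. This atom contributes $(1-\zeta)m!$ to the $2m$th moment of $W$, and $o(1)$ to the moments of orders $0,\dots,2m-1$.

The Gauss quadrature law on the zeros of $\mathrm{He}_m$ matches the normal moments up to order $2m-1$. Its $2m$th moment is smaller by $m!$, because $\mathrm{He}_m^2$ vanishes on its support. Hence the moment vector required of the remaining mass converges to the moment vector $v$ of a mixture: the standard normal law with weight $\zeta$, and this quadrature law with weight $1-\zeta$.

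Every nonzero nonnegative polynomial has positive integral under this mixture. Thus $v$ lies in the interior of the convex cone generated by the vectors $(1,x,\dots,x^{2m})$ with $x\in\mathbb R$. It therefore lies in the interior of the cone generated by finitely many of them. This remains true after small perturbations of $v$ and of these points.

For large $N$, we may replace each point by the nearest possible value of $W$, and $v$ by the exact required vector. This gives the desired law. Letting $\zeta\downarrow0$ proves the claim for even $k$.

Finally, let $z(N,k)$ be the largest possible value of $\mathbb P(S=0)$ for indicators of mean $p$. For odd $k$, Benjamini, Gurel-Gurevich and Peled proved that $z(N,k)=q\,z(N-1,k-1)$; see [2] and [12, equation (1.1)]. Since $C_k(p)=q\,C_{k-1}(p)$ for odd $k$, the claim follows from the even case. ∎
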